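# Partial Vertex Cover for All Coverage Requirements at Once: Sharing Educated Guesses

Claude

*Autonomous unpublished manuscript*

## Abstract

In the PARTIAL VERTEX COVER problem we are given a vertex-weighted graph with $n$ vertices and $m$ edges, and seek a lightest set of vertices that leaves at most $s$ edges uncovered. Known primal-dual algorithms must be told $s$. We ask how much the runs for different values of $s$ can share. We show that 2-approximate covers for *all* $s$ can be computed together in $O(m\log n)$ time, assuming unit-cost arithmetic. Each cover is a root path in a tree with $O(m)$ nodes, plus one vertex. The same bounds hold with soft capacities.

We then ask for the tree to be a path. Without capacities, and for every fixed $\varepsilon>0$, we find in polynomial time one order of the vertices whose prefixes are $(4+\varepsilon)$-approximate for every $s$. The best published ratio is 8, and no ratio below 4 is possible even with unbounded computation. If $O(1/\varepsilon^2)$ vertices may be added to a prefix once $s$ is known, ratio $2+\varepsilon$ is attainable.

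## 1 Introduction

The PARTIAL VERTEX COVER problem trades cost against coverage: the more edges we may ignore, the cheaper the cover. Bshouty and Burroughs [3] gave a 2-approximation by LP rounding. Combinatorial algorithms with the same guarantee are due to Hochbaum [9], Bar-Yehuda [2], and Gandhi et al. [7]. Mestre [13] obtained a running time of $O(n\log n+m)$ by making guesses during a single primal-dual run. He extended the method to the soft capacities of Guha et al. [8].

These algorithms compute one point of the trade-off. To choose $s$, one would like to see the whole curve. In Mestre's algorithm the guesses depend on $s$, and each guess changes the rest of the run, so the curve takes $m$ runs and $O(m(n\log n+m))$ time. A geometric grid of budgets, as in [15], reduces the number of runs to $O(\varepsilon^{-1}\log(nW)\log m)$, where $W$ is the ratio of the extreme weights. This weakens the guarantee to $2+\varepsilon$. To our knowledge, it has not been asked whether the runs themselves can be shared.

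Our first result is that they can. We compute 2-approximate covers for every $s$ in $O(m\log n)$ total time, with or without capacities. This is optimal for comparison-based algorithms when $m=O(n)$.

The strongest form of sharing is a single order of the vertices, in which every $s$ is served by a prefix. This is the *incremental* problem of Lin et al. [12]; see also Dai [6]. (The problem of the same name in [1] prescribes the order of the edges and is different.) The doubling method of [12] loses a factor 4 for nesting and a factor 2 for approximating each cover. It gives ratio 8, or $2e$ with randomization. Each loss is unavoidable on its own, the second under the Unique Games Conjecture [10]; a recent preprint [14] announces NP-hardness. We show that the two losses need not compound at all: a deterministic algorithm attains $4+\varepsilon$ in $n^{O(1/\varepsilon)}$ time. Finally, a constant number of late guesses brings the ratio of a single order down to $2+\varepsilon$.

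We build on the pruning rule of [13], the dual updates of Clarkson [5], and the capacitated charging scheme of [8]. Enumerating a few heaviest vertices of the optimum is also standard; see [11].

## 2 LP Formulation

Throughout, $G=(V,E)$ is simple and has no isolated vertices, weights are positive, and arithmetic takes unit time. Let $\delta(X)$ be the set of edges with an endpoint in $X$, and let $\mathrm{cov}(X)=|\delta(X)|$. We call $k=m-s$ the *target*. The least weight of a set covering at least $k$ edges is $\mathrm{OPT}(k)$. The usual relaxation and its dual are

$$\min\Big\{\sum_v w_vx_v \;:\; p_e+x_u+x_v\ge1\ \ \forall e=\{u,v\},\ \ \sum_e p_e\le s,\ \ x,p\ge0\Big\},$$

$$\max\Big\{\sum_e y_e-sz \;:\; y(\delta(v))\le w_v\ \ \forall v,\ \ 0\le y_e\le z\ \ \forall e\Big\}.$$

The integrality gap is unbounded. The remedy in [7, 13] is to drop the dual constraints of some vertices that the optimum avoids, and to add the slack of one vertex that it uses. We need this in the following form.

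**Lemma 1.** *Let $y\ge0$ and $\mathrm{cov}(O)\ge k$. Suppose $\gamma_u=w_u-y(\delta(u))\ge0$ for all $u\in O$. Then for each $h\in O$, $w(O)$ is at least $\gamma_h$ plus the sum of the $k$ smallest values $y_e$.*

*Proof.* We have $w(O)=\sum_{u\in O}\big(y(\delta(u))+\gamma_u\big)\ge y(\delta(O))+\gamma_h$. □

Our algorithms build dual solutions in *steps*. A *state* consists of a set $C$ of chosen vertices and a set of $F$ *frozen* edges, whose dual values sum to $Y$. Vertex $u$ has $d(u)$ unfrozen edges. Its *residual weight* $r(u)$ is $w_u$ minus the values of its frozen edges. If $d(u)\ge1$, its *price* is $r(u)/d(u)$. Initially $C=\emptyset$ and nothing is frozen.

A step on a vertex $v$ of price $z$ adds $v$ to $C$ and freezes its unfrozen edges with value $z$. The *size* of the step is $d(v)$. Since $r=0$ on $C$ and an edge has two endpoints,

$$w(C\cup Z)\le 2Y+r(Z)\qquad\text{for all } Z\subseteq V.\tag{1}$$

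If a vertex has price at least $z$, such a step does not lower its price and leaves its residual weight nonnegative.

**Theorem 1.** *In $O(m\log n)$ time one can compute, for all $1\le k\le m$, a number $U(k)$ and an implicit set $X_k$ with $\mathrm{cov}(X_k)\ge k$ and $w(X_k)\le U(k)\le2\,\mathrm{OPT}(k)$. The representation has size $O(m)$, and $X_k$ can be listed in $O(|X_k|)$ time.*

## 3 Primal-Dual algorithm

Two observations let different targets share a run. First, a vertex that overshoots the remaining demand by at most a factor 2 can simply be bought. So only half of the targets that a step jumps over need a run of their own. Second, a guess remains good while the demand falls by a constant factor. So guesses can be made at a few moments, for many targets at a time.

The algorithm makes *offers*. An offer is a vertex set, together with its *coverage* and a *value* that bounds its weight from above. In the end $X_k$ is an offer of least value among those with coverage at least $k$, and $U(k)$ is that value.

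We first offer every single vertex, with its weight as value. We then call the following recursive procedure with *range* $\rho=m$. A call is responsible for the targets $F+1,\dots,F+\rho$.

A vertex $u$ is *blocked* if $d(u)>3\rho/2$. The call performs iterations as long as $\rho\ge1$ and some unblocked vertex has an unfrozen edge. It then undoes its steps and returns.

An iteration selects such a vertex $v$ of least price $z$. Let $t=d(v)$, and let $a$ be the total size of the earlier steps of this call. Let $\pi$ be the largest power of two that divides one of $a+1,\dots,a+t$. Note that $\pi>t/2$. The iteration has four parts.

1. *First guess.* For each $1\le j\le6\pi$, take a vertex $h$ with $d(h)=j$ and least $r(h)$, if there is one. Offer $C+h$, with coverage $F+j$ and value $2Y+r(h)$.
2. *Recursion.* Call the procedure with range $\lceil t/2\rceil-1$.
3. *Second guess.* Let $d'$ denote the degrees that the step on $v$ will leave. For each $1\le j\le6\pi$, take a vertex $h$ with $d'(h)=j$ and least $r(h)$, if there is one. Offer $C+v+h$, with coverage $F+t+j$ and value $2Y+r(v)+r(h)$.
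4. *Dual update.* Take the step on $v$ and decrease $\rho$ by $t$.

Blocked vertices may be guessed. All values are valid by (1). The pseudo-code is in Appendix A.

The iterations *leading to* an iteration are the earlier ones of its call, the one that made the call, and those leading to the latter.

**Lemma 2.** *Prices do not decrease along the iterations leading to any given iteration. Suppose that at this iteration $\kappa=k-F\ge1$, and that no vertex of an optimal cover $O$ for target $k$ is blocked. Then every $h\in O$ satisfies $\gamma_h:=r(h)-z\,d(h)\ge0$ and*

$$\mathrm{OPT}(k)\ge Y+\kappa z+\gamma_h .$$

*Proof.* A step of size $t$ lowers $\rho$ by $t$ and each degree by at most $t$. A recursive call lowers $\rho$ and changes no degree. Hence a blocked vertex stays blocked. A vertex that is unblocked now has therefore always been unblocked, so its price has never dropped and its residual weight is nonnegative. This gives the first claim and $\gamma_h\ge0$.

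Give the unfrozen edges value $z$. The $k$ smallest values then sum to $Y+\kappa z$, and Lemma 1 applies. □

**Lemma 3.** *For every $k$, some offer has coverage at least $k$ and value at most $2\,\mathrm{OPT}(k)$.*

*Proof.* Fix an optimal cover $O$. The *demand* of a state is $\kappa=k-F$, and a vertex $h$ *completes* if $d(h)\ge\kappa$. A vertex that completes still does so after further steps. If a vertex of $O$ completes in the initial state, its initial offer suffices. Assume that none does.

We follow a route through the recursion, starting with the first call. At an iteration with $t<\kappa$ we move on within the same call. If $t>2\kappa$ we enter the recursive call. If $\kappa\le t\le2\kappa$ we stop. Both moves preserve $1\le\kappa\le\rho$ and decrease $\rho$, so the route is finite.

Suppose first that no vertex of $O$ completes along the route. Then none is blocked. Since $F<k$, one of them has an unfrozen edge, so the route cannot end for lack of a vertex to select. It therefore stops at an iteration with $\kappa\le t\le2\kappa$. The first guess examines $j=t$. It makes an offer with coverage at least $k$ and value at most

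$$2Y+tz\le2(Y+\kappa z)\le2\,\mathrm{OPT}(k).$$

Otherwise, let $I$ be the first iteration on the route whose step makes some $h\in O$ complete. Let $\kappa_I$ be the demand at its start. From then on, all vertices of $O$ have degree below $\kappa_I$. Let $\pi^*$ be the largest power of two not exceeding $\max\{1,\kappa_I/3\}$, so that $6\pi^*\ge\kappa_I$.

Let $J$ be the first iteration of the same call, from $I$ on, with $\pi\ge\pi^*$. We check that it exists. If $\pi^*=1$ then $J=I$. Otherwise the iterations from $I$ on with $\pi<\pi^*$ pass no multiple of $\pi^*$, so together they freeze fewer than $\kappa_I/3$ edges. Until $J$ is reached, the demand thus exceeds $2\kappa_I/3$, no vertex of $O$ is blocked, and $h$ has an unfrozen edge. So the call reaches $J$, and Lemma 2 applies there. Both guesses of $J$ examine all degrees up to $\kappa_I$.

If $J=I$, then $t<\kappa$ and $d(h)<\kappa$. The second guess, with $j=d'(h)$, makes an offer with coverage at least $k$ and value at most

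$$2Y+\big(t+d(h)\big)z+\gamma_h\le2(Y+\kappa z+\gamma_h).$$

If $J\ne I$, then $\kappa\le d(h)<3\kappa/2$ at $J$. The first guess, with $j=d(h)$, makes an offer with coverage at least $k$ and value at most

$$2Y+d(h)z+\gamma_h\le2(Y+\kappa z+\gamma_h).$$

In both cases Lemma 2 finishes the proof. □

We turn to the running time. Consider a call with initial range $\rho_0$. Its last step has size at most $3/2$ times the range then remaining, so its steps have total size at most $3\rho_0/2$. The calls it makes have total range at most $3\rho_0/4$. Hence all initial ranges sum to at most $4m$, and all steps have total size at most $6m$.

Keep the unfrozen edges in doubly linked adjacency lists. For each $j$, keep the vertices with $d=j$ in a heap keyed by $r$. A tournament tree over $j$ stores the least price in each heap, so selecting $v$ is a prefix query. A step of size $t$ makes $O(t)$ updates, each in $O(\log n)$ time. We update the degrees before the second guess and the residual weights after it. A stack of updates lets us undo steps at the same cost.

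A guess takes $O(\pi)$ time. Within one call, the sum of the numbers $\pi$ is at most the sum, over $x\le3\rho_0/2$, of the largest power of two dividing $x$. This is $O(\rho_0\log m)$, so all guesses take $O(m\log n)$ time.

Each step creates a tree node pointing to the previous step of its state. An offer is then a node and one vertex. We keep the best offer for each coverage and take suffix minima at the end. This proves Theorem 1.

The logarithm cannot be removed in general. Take a perfect matching, and give both endpoints of edge $i$ weight $4^{\sigma(i)}$, for a permutation $\sigma$. Since $2\,\mathrm{OPT}(k)<4^{k+1}$, the set $X_k$ covers exactly the $k$ lightest edges. The output determines $\sigma$, so $\Omega(n\log n)$ comparisons are needed.

## 4 Generalization

In PARTIAL CAPACITATED VERTEX COVER we may buy any number of copies of a vertex $u$. Each copy costs $w_u$ and covers at most $b_u$ incident edges, where $b_u$ is a positive integer.

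We keep the algorithm and change only the meaning of a step. Let $g(u)$ be the number of unfrozen edges at $u$, and put $d(u)=\min\{b_u,g(u)\}$. A step on $v$ freezes any $d(v)$ of its unfrozen edges, one at a time, with value $z=r(v)/d(v)$. An endpoint $u$ is *charged* for an edge if $g(u)\le b_u$ just before that edge is frozen. Let $L_u$ be the set of edges for which $u$ has been charged, and put $r(u)=w_u-y(L_u)$. Note that $|L_u|+d(u)\le b_u$.

As before, a step of size $t$ lowers each $d(u)$ by at most $t$, and does not lower prices that are at least $z$. So prices are nondecreasing, and edges are frozen in order of value.

Give the unfrozen edges value $z$. For an unblocked vertex $u$, the $\min\{b_u,|\delta(u)|\}$ largest values at $u$ sum to $y(L_u)+z\,d(u)=w_u-\gamma_u$. The edges covered by any one copy of $u$ thus have total value at most $w_u-\gamma_u$. Summing over the copies in an optimal solution proves Lemma 2, with $O$ the set of vertices it uses. The proof of Lemma 3 and the time analysis are unchanged. It remains to show that the offers can be honored.

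**Lemma 4.** *Consider a state of the algorithm and a set $Z$ of vertices with $d\ge1$. At cost at most $2Y+r(Z)$, one can cover all frozen edges and leave room for $d(u)$ further edges at each $u\in Z$.*

*Proof.* Call a vertex *selected* if it lies in $Z$ or the state contains a step on it. Suppose edge $\{u,u'\}$ was frozen by a step on $u$. Assign it to $u'$ if $u'$ is selected and was charged for it, and to $u$ otherwise.

For a selected vertex $u$, let $P_u$ be the edges frozen by steps on $u$, and let $Q_u$ be the edges assigned to $u$. Then

$$L_u\subseteq P_u\cup Q_u\qquad\text{and}\qquad Q_u\subseteq P_u\cup L_u .$$

The budgets $\beta_u=y(P_u)+y(Q_u)$ sum to $2Y$. We show that $u$ costs at most $\beta_u$, plus $r(u)$ if $u\in Z$.

Suppose no step on $u$ began with $g(u)>b_u$. Then $P_u$ and $Q_u$ lie in $L_u$, so one copy suffices. It costs $y(L_u)+r(u)\le\beta_u+r(u)$. If $u\notin Z$, the step on $u$ left $r(u)=0$.

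Otherwise the first step on $u$ froze $b_u$ edges at price $\zeta=w_u/b_u$. No edge of $P_u\cup Q_u$ was frozen before that step, so all have value at least $\zeta$. Covering $N$ edges with copies of $u$ costs at most $\zeta N+w_u$. If $u\notin Z$, this is at most $y(Q_u)+y(P_u)$. If $u\in Z$, observe that $\beta_u-y(L_u)$ is a sum of

$$|P_u|+|Q_u|-|L_u|\ge|Q_u|+d(u)$$

values, each at least $\zeta$. Hence $\zeta\big(|Q_u|+d(u)\big)+w_u\le\beta_u+r(u)$. □

For a first guess take $Z=\{h\}$. For a second guess with $h\neq v$ take $Z=\{v,h\}$. If $h=v$, then $d'(v)\ge1$ implies $g(v)>b_v$ and $r(v)=w_v$. In that case take $Z=\{h\}$ and buy one more copy for the edges of the step. Storing the frozen edges with each tree node lets us replay the state.

**Theorem 2.** *For PARTIAL CAPACITATED VERTEX COVER, implicit 2-approximate solutions for all targets can be computed in $O(m\log n)$ time. Any one of them, with its edge assignment, can then be listed in $O(m)$ time.*

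## 5 Nested covers

We return to the uncapacitated problem. An order of $V$ has *ratio* $\lambda$ if, for every $k$, its shortest prefix covering $k$ edges weighs at most $\lambda\,\mathrm{OPT}(k)$.

**Theorem 3.** *For each fixed integer $q\ge0$, an order of ratio $4+2/(q+1)$ can be computed in $O(n^qm^2\log n)$ time. For each $\lambda<4$, there is a weighted forest with no order of ratio $\lambda$.*

Doubling pays separately for each cover that it concatenates. We will show that a fresh primal-dual run can help to pay for an arbitrary earlier cover.

Put $\eta=1/(q+1)$. For each target $K\ge1$ and each set $A$ of at most $q$ vertices, we generate *candidates*. If $\mathrm{cov}(A)\ge K$, then $A$ alone is a *trivial* candidate, with $y=0$ and $\gamma=0$.

Otherwise we run Mestre's algorithm, as follows. Freeze $\delta(A)$ with value 0, and disallow every vertex $v$ with $q\,w_v>w(A)$. Then repeat two operations.

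1. Every allowed vertex $h$ with $F+d(h)\ge K$ yields a candidate $(A,v_1,\dots,v_p,h)$ and is disallowed. Here $v_1,\dots,v_p$ are the steps so far.
2. Take a step on an allowed vertex with $d\geq 1$ and least price. Stop if there is none.

Throughout the run $F<K$, and the prices satisfy $0=:z_0\le z_1\le\dots\le z_p$. For a candidate, give the edges still unfrozen the value $z_p$, and let $\gamma=w_h-y(\delta(h))\ge0$. For both kinds of candidate define

$$c(k)=w(A)+(\text{sum of the $k$ smallest } y_e),\qquad L=c(K)+\gamma .$$

Let $L(K)$ be the least $L$ over all candidates for $K$, and let $L(0)=0$.

**Lemma 5.** *$L(K)\le\mathrm{OPT}(K)$.*

*Proof.* Let $O$ be optimal, and let $A$ consist of its $q$ heaviest vertices, or all of $O$ if it has fewer. We may assume $\mathrm{cov}(A)<K$. No vertex of $O\setminus A$ is disallowed at the start. One of them is disallowed later, since otherwise the run would stop with all of $\delta(O)$ frozen.

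Take the candidate of the first such vertex $h$. At that moment the dual constraints hold on $O\setminus A$, and $y=0$ on $\delta(A)$. As in Lemma 1, $w(O\setminus A)\ge\gamma+y(\delta(O))\ge L-w(A)$. □

**Lemma 6.** *Fix a nontrivial candidate for $K$. Let $S$ be any set with $\mathrm{cov}(S)\ge k_0$, where $0\le k_0\le K$. Put $S_i=S\cup A\cup\{v_1,\dots,v_i\}$.*

*(a) Each of $v_1,\dots,v_p,h$ weighs at most $\eta L$.*

*(b) If $\mathrm{cov}(S_i)<k\le K$, then $w(S_i)\le w(S)-c(k_0)+2c(k)$.*

*(c) Let $i$ be least with $\mathrm{cov}(S_i+h)\ge K$. Let $X=S_i$ if $\mathrm{cov}(S_i)\geq K$, and $X=S_i+h$ otherwise. Then $w(X)\le w(S)-c(k_0)+2L$.*

*Proof.* For $1\le j\le p$, let $E_j$ be the set of edges unfrozen before step $j$. Put

$$n_j=m-|E_j|,\qquad \Delta_j=z_j-z_{j-1},\qquad d_j(Z)=|\delta(Z)\cap E_j|.$$

The value $y_e$ is the sum of $\Delta_j$ over those $j$ with $e\in E_j$. Hence

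$$c(k)=w(A)+\sum_j\Delta_j(k-n_j)^+,\qquad w_{v_i}=\sum_j\Delta_jd_j(v_i),\qquad w_h=\gamma+\sum_j\Delta_jd_j(h).$$

Each $v\in\{v_1,\dots,v_p,h\}$ has $d_j(v)<K-n_j$ for all $j$, because it was allowed at step $j$ or already chosen. So $w_v\le L-w(A)$. Adding $q\,w_v\le w(A)$ gives (a).

For (b) let $N=S_i\setminus(S\cup A)$. For (c) let $N=X\setminus(S\cup A)$ and $k=K$. By the displayed formulas, it suffices in both cases to prove, for each $j$,

$$\sum_{v\in N}d_j(v)+(k_0-n_j)^+\le2(k-n_j)^+.\tag{2}$$

If $j>i$, only $h$ can contribute to the sum. It does so only in (c), and by less than $K-n_j$. Since $k_0\le k$, (2) holds.

Now let $j\le i$. Define $\mu(e)=|e\cap N|$, plus one if $e$ meets $S$. As $N$ and $S$ are disjoint, $\mu(e)\le2$. Also $d_j(S)\ge(k_0-n_j)^+$, so the left side of (2) is at most $\mu(E_j)$.

In (b), $\mu$ vanishes outside $\delta(S_i)$, and $\delta(S_i)$ contains $E\setminus E_j$. Thus $\mu(E_j)\le2(\mathrm{cov}(S_i)-n_j)\le2(k-n_j)$.

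In (c), we have $\mu(E_j)\le2(n_i-n_j)+\mu(E_i)$. So it is enough to show $\mu(E_i)\le2\kappa$, where $\kappa=K-n_i$. Minimality of $i$ gives $d_i(S+h)<\kappa$. If $h\notin N$, then

$$\mu(E_i)\le d_i(v_i)+d_i(S)<2\kappa .$$

If $h\in N$, then $\mathrm{cov}(S_i)<K$, which gives $d_i(S+v_i)<\kappa$. An edge of $E_i$ with $\mu=1$ meets at least one of $S+v_i$ and $S+h$. An edge with $\mu=2$ meets both. Hence

$$\mu(E_i)\le d_i(S+v_i)+d_i(S+h)<2\kappa .\qquad\square$$

*Proof of Theorem 3.* We construct, by induction on $K$, a sequence of vertices with three properties:

- it covers at least $K$ edges;
- it weighs at most $(2+\eta)L(K)$;
- for each $k\le K$, its shortest prefix covering $k$ edges weighs at most $(4+2\eta)L(k)$.

For $K=0$ the sequence is empty. For $K\ge1$, take a candidate with $L=L(K)$. Let $k_0$ be the largest integer in $\{0,\dots,K-1\}$ with

$$(2+\eta)L(k_0)\le\eta L+c(k_0).$$

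Zero qualifies, so $k_0$ exists. By maximality, and because $c(K)\le L$,

$$\eta L+c(k)\le(2+\eta)L(k)\qquad\text{for all } k_0<k\le K.\tag{3}$$

Let $S$ be the sequence for $k_0$. Then $w(S)-c(k_0)\le\eta L$. Append $A$. If the candidate is nontrivial, append also $v_1,\dots,v_i$ and, if needed, $h$, as in Lemma 6(c). Skip repeated vertices.

The result covers $K$ edges and weighs at most $\eta L+2L$. For a nontrivial candidate this is Lemma 6(c). For a trivial one it follows from $c(k_0)=w(A)=L$.

Targets $k\le k_0$ are served by $S$. Let $k_0<k\le K$. If $S\cup A$ covers $k$ edges, the prefix weighs at most $\eta L+c(k_0)+w(A)\le\eta L+2c(k)$. Otherwise the prefix consists of some $S_l$ with $\mathrm{cov}(S_l)<k$ and one more vertex. By Lemma 6(a) and (b), it weighs at most $2\eta L+2c(k)$. In both cases (3) bounds its weight by $(4+2\eta)L(k)$.

Take $K=m$, append the unused vertices, and apply Lemma 5. The time is dominated by $O(n^qm)$ runs, each taking $O(m\log n)$.

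The lower bound is a direct reduction from online bidding. We use the following fact [4, Theorem 4 of the arXiv version]. For each $\lambda<4$ there is an $N$ such that every increasing sequence of positive integer bids ending in $N$ fails at some threshold $i\in\{1,\dots,N\}$. Failing means that the bids, up to and including the first one that is at least $i$, sum to more than $\lambda i$.

Take $N$ disjoint stars. Star $i$ has a center of weight $i$ and $2^i$ leaves of weight $4N$. Then $\mathrm{OPT}(2^i)\le i$. In an order of ratio $\lambda$, the prefix for target $2^i$ contains no leaf. The stars of index below $i$ have fewer than $2^i$ edges in total, so this prefix contains a center of weight at least $i$. The centers that are heavier than all earlier centers thus form a bid sequence that never fails, a contradiction. □

## 6 Guessing afterwards

The loss from 2 to 4 can be recovered by a constant number of vertices chosen after the target is known.

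**Theorem 4.** *For $0<\varepsilon\le1$, one can compute in $O(m\log n)$ time an order of $V$ with the following property. For every $k$ there are a prefix $C$ and a set $A$ of at most $\lceil1/\varepsilon^2\rceil$ vertices with $\mathrm{cov}(C\cup A)\ge k$ and $w(C\cup A)\le(2+10\varepsilon)\,\mathrm{OPT}(k)$.*

For fixed $\varepsilon$, such a pair can be found in polynomial time by enumeration.

*Proof.* Keep a threshold $\theta$, initially 0. Before each step, set

$$\theta\leftarrow\max\Big\{\theta,\ \varepsilon Y,\ \min_{d(u)\ge1}r(u)\Big\}.$$

A vertex is *eligible* if $d(u)\ge1$ and $r(u)\le\theta$. Take a step on an eligible vertex of least price, and repeat until all edges are frozen. List the vertices in the order of their steps, followed by the rest. Heaps give the time bound.

An eligible vertex stays eligible while it has unfrozen edges, and its price never drops. A step raises $Y$ by at most $\theta$, so an ineligible vertex loses at most $\theta$ of its residual weight. Hence $r\ge0$ throughout.

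Fix $k$ and an optimal cover $O$, and write $B=w(O)$. Let $A$ consist of the $\lceil1/\varepsilon^2\rceil$ heaviest vertices of $O$, or all of $O$ if it has fewer. We may assume $\mathrm{cov}(A)<k$. Every vertex of $D=O\setminus A$ weighs at most $\varepsilon^2B$.

Consider the state just before the first step after which $C\cup A$ covers $k$ edges. Up to this point some vertex of $D$ always has an unfrozen edge, so $\theta\le\max\{\varepsilon^2B,\varepsilon Y\}$. Call a step *early* if it began with $Y<\varepsilon B$. Early steps contribute at most $(\varepsilon+\varepsilon^2)B$ to $Y$. In every other step, all vertices of $D$ with unfrozen edges were eligible. Let $z$ be the largest price of those other steps so far, or 0 if there are none. Then $r(u)\ge z\,d(u)$ for all $u\in D$.

Since $\mathrm{cov}(C\cup A)<\mathrm{cov}(O)$, fewer than $\sum_{u\in D}d(u)$ frozen edges lie outside $\delta(O)$. Their total value is therefore at most $(\varepsilon+\varepsilon^2)B+r(D)$. The frozen edges in $\delta(O)$ have total value at most $B-r(A)-r(D)$. Thus

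$$Y+r(A)\le(1+\varepsilon+\varepsilon^2)B .$$

The next step raises $Y$ by at most $\theta\le\varepsilon(1+\varepsilon+\varepsilon^2)B$. By (1), the resulting cover weighs at most $2(1+\varepsilon)(1+\varepsilon+\varepsilon^2)B\le(2+10\varepsilon)B$. □

## 7 Conclusion

The runs for all coverage requirements can share one tree at no loss in the approximation ratio, and one path at essentially the loss forced by nesting alone. Some questions remain. On dense graphs our $O(m\log n)$ bound exceeds the single-target bound of [13] by a logarithmic factor. We do not know whether ratio exactly 4 is attainable in polynomial time. Our results on single orders do not cover capacities: the assignment in Lemma 4 may give back copies bought earlier, which a nested solution cannot do.

## A Approximation Algorithm for All Targets

```
ALL-TARGETS(G, w)
    for every vertex h
        offer {h} with coverage d(h) and value w_h
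    EXPLORE(m)
    for k = m down to 1
        X_k ← an offer of least value with coverage at least k

EXPLORE(ρ)
    a ← 0
    while ρ ≥ 1 and some v has 1 ≤ d(v) ≤ 3ρ/2
        v ← such a vertex minimizing r(v)/d(v)
        t ← d(v)
        π ← largest power of two dividing one of a+1, ..., a+t
        GUESS(C, F, 2Y, 6π)
        EXPLORE(⌈t/2⌉ − 1)
        update d for the step on v          [r, Y, F, C unchanged]
        GUESS(C + v, F + t, 2Y + r(v), 6π)
        update r, Y, F, C for the step on v
        a ← a + t;  ρ ← ρ − t
    undo the steps of this call

GUESS(set, coverage, value, limit)
    for j = 1 to limit
        if some vertex has d = j
            h ← such a vertex minimizing r
            offer set + h with coverage + j and value + r(h)
```
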